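\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\Cl}{\mathcal C}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fM}{\mathfrak M}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[The Range of Rate-Preserving Robustness]{The Exact Range of Rate-Preserving Distributional Robustness for Log-Exp Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
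How rare can a tail level $\beta_n$ be before $n$ observations no longer determine the risk at that level? We answer this for \emph{log-exp tails}: unbounded losses, with a finite moment of some positive order, whose survival function or density is eventually definable in $\R_{\rm an,exp}$. The class contains the Pareto, Student, log-gamma, lognormal, gamma, Weibull and Gaussian tails and their finite mixtures. For $\beta_n\le n^{-1/4}$, we prove that Value-at-Risk can be estimated with vanishing relative error for every such law if and only if
\[
\log\log\log(1/\beta_n)=o(\log\log n).
\]
The same holds for Conditional Value-at-Risk among laws with a moment of order above one, and for other tail-weighted risks under the corresponding moment condition. Throughout this range, a data-driven ambiguity set almost surely contains the true law for all large $n$, and its worst-case risk is asymptotically equal to the true risk. It uses no knowledge of the tail regime and no second-order condition. Outside the range, every estimator errs by an unbounded factor on some asymptotically Pareto log-exp law. The positive result extends to unbounded semialgebraic losses of Gaussian and other multivariate factors. The guarantees are asymptotic for each fixed law, and we do not claim an efficient algorithm.
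\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Capital and safety requirements are often set at probability levels for which no data exist. Extreme Value Theory (EVT) supplies a nominal model at such levels by extrapolation. Distributionally Robust Optimization (DRO) then hedges the extrapolation by reporting the worst risk over an ambiguity set. The report is useful if it is \emph{safe}, meaning at least the true risk, and if it is not much larger than the true risk.

Deo \cite{Deo} formalized the second requirement. An ambiguity family is \emph{strongly rate-preserving} if the ratio of worst-case risk to true risk tends to one. It is \emph{weakly rate-preserving} if the ratio of their logarithms does. That paper shows that Wasserstein balls and polynomial divergence balls of fixed radius are not strongly rate-preserving, and it builds an EVT-based alternative from $n$ samples. At levels $\beta=n^{-q}$, this alternative is weakly rate-preserving for regularly varying tails and strongly so for Weibull-type tails.

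Several matters remain open there. The user must know which regime applies, and the lognormal law belongs to neither. Safety is examined by simulation only. For heavy tails, the guarantee allows errors by unbounded factors. Most basically, the analysis stops at polynomially small $\beta$, and does not say where extrapolation really ends. This paper locates that point for tails that can be written in closed form.\\

\noindent\textbf{Tails given by formulas:} Regular variation specifies the leading term of a tail and leaves the corrections free. The corrections matter. If $\bar F(t)=Ct^{-\gamma}\log t$, then Pareto extrapolation from level $\beta^\theta$ to level $\beta$ misses the quantile by the factor $\theta^{1/\gamma}$, even when $\gamma$ is known. We assume instead that the far tail, or its density, is given by \emph{some} finite formula. The formula may use arithmetic, $\exp$, $\log$, arbitrary real constants and arbitrary analytic functions on compact boxes. Neither the formula, nor its length, nor the point from which it applies is known. This is an infinite-dimensional model that spans heavy, intermediate and light tails.

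\subsection{Main Contributions}
Let $\rho_{1-\beta}$ be a tail-weighted risk measure, such as Value-at-Risk (VaR) or Conditional Value-at-Risk (CVaR). Let $Q$ have a log-exp tail and satisfy the moment condition that goes with $\rho$ (Section~\ref{sec:model}). We ask:
\begin{itemize}
\item[(Q1)] \textbf{Reach of the data (Diagnostic).} For which levels $\beta_n$ can any method recover $\rho_{1-\beta_n}(Q)$, for every such $Q$, with vanishing relative error?
\item[(Q2)] \textbf{Price of safety (Constructive).} Can an ambiguity set that contains $Q$ do the same over that whole range?
\end{itemize}

\noindent\textbf{i) The exact range.} For $\beta_n\le n^{-1/4}$, the answer to (Q1) is
\begin{equation}\label{eq:range}
\log\log\log(1/\beta_n)=o(\log\log n),
\end{equation}
and the answer to (Q2) is yes (Corollary~\ref{cor:range}). The range includes $n^{-q}$, $\exp(-(\log n)^q)$ and $\exp(-\exp((\log\log n)^q))$ for every $q\ge1$. It excludes $\exp(-n^{\varepsilon})$ for every $\varepsilon>0$. In terms of sample size, $\log n=(\log\log(1/\beta))^K$ suffices if $K\to\infty$, however slowly, and no fixed $K$ suffices.

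\noindent\textbf{ii) One ambiguity set for all tail levels.} Let $\delta_n\to0$ decay more slowly than $\exp(-(\log n)^c)$ for every $c>0$. We construct sets $\hat{\mathcal P}_n$ that, almost surely for all large $n$, contain $Q$ and satisfy
\[
\rho_{1-\beta}(Q)\ \le\ \sup_{P\in\hat{\mathcal P}_n}\rho_{1-\beta}(P)\ \le\ \beta^{-3\delta_n}\rho_{1-\beta}(Q)\qquad\text{for all }0<\beta\le n^{-1/4}
\]
(Theorem~\ref{thm:design}). The condition on $\delta_n$ cannot be weakened. The same construction estimates the tail index with error $\exp(-(\log n)^{c})$ for some $c=c(Q)>0$. No estimator achieves one fixed $c$ for all log-exp tails (Theorem~\ref{thm:lower}).

\noindent\textbf{iii) A continuation inequality for log-exp functions.} The positive results rest on a deterministic fact. Apart from a constant, a bounded log-exp function is a finite sum of layers, each analytic and rapidly decaying on its own scale. Consequently, if it vanishes to $E$ digits on a short interval, then it vanishes to $E^c$ digits all the way to infinity. The estimate is uniform over countably many classes that exhaust these functions (Propositions~\ref{prop:layers} and~\ref{prop:propagate}).

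\noindent\textbf{iv) Multivariate extension.} The guarantees also hold for an unbounded loss $\Psi(X)$ when $X$ has a density $Be^{-V}$, with $\Psi,B,V\ge0$ globally subanalytic (Corollary~\ref{cor:mv}). This covers piecewise linear and polynomial losses of Gaussian factors, and of Student factors with rational degrees of freedom. No homogeneity of $\Psi$ is required.

\subsection{Extrapolation and robustness for tail risks}
The effect of ambiguity sets on tail scaling is studied in \cite{BHM,DM,Deo}. Pardhi and Deo \cite{PD} obtain relative-error guarantees for portfolios with asymptotically Pareto tails, and confidence bounds under a second-order condition. Conservative estimation of a heavy-tailed mean and of a tail index is treated in \cite{VPZ} and \cite{GVZ}.

The classical relative-error theory for Weissman's estimator \cite{Weissman} assumes a second-order condition with a negative parameter \cite[Chapter~4]{dHF}. That condition permits very long extrapolation, but it excludes logarithmic factors. Minimax rates and uniform confidence intervals under bounds on the departure from a Pareto tail appear in \cite{HW,Drees,SW}. De Valk \cite{deValk} treats heavy and light tails together at polynomial levels, through a limit relation for the logarithm of the quantile. We know of no earlier determination of the range of levels for the class considered here. Table~\ref{tab:compare} compares our results with \cite{Deo}; neither tail assumption contains the other.

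Several of our tools are borrowed. The description of log-exp functions by terms is due to van den Dries, Macintyre and Marker \cite{DMM}. Their complex continuations are studied by Wilkie \cite{Wilkie} and by Kaiser and Speissegger \cite{KS}. The towers in Appendix~\ref{app:tech} are a convergent form of van der Hoeven's transbases \cite{vdH}. We prove the versions we need, and claim no novelty for them. The loss of accuracy along a chain of discs is classical; see \cite{Trefethen}. Our nominal model combines minimum-complexity selection \cite{BC} with a modulus of continuity, in the spirit of \cite{DL}. The multivariate argument uses \cite{LR,CM}, and related expansions of Gaussian integrals appear in \cite{KR}. What we add is the continuation inequality, the matching construction of Lemma~\ref{lem:hide}, and their statistical consequences.

\begin{table}[htbp]
\centering\small
\caption{Comparison of data-driven guarantees.}\label{tab:compare}
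\begin{tabular}{lcc}
\toprule
& \textbf{This paper} & \textbf{Deo \cite{Deo}}\\
\midrule
Tail assumption & log-exp & regularly varying or Weibull-type\\
Regime must be known & no & yes\\
Rate preservation for heavy tails & strong & weak\\
Eventual safety proved & yes & no\\
Tail levels & exactly \eqref{eq:range} & $n^{-q}$\\
Tractable implementation given & no & yes\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Structure of Paper:} Section~\ref{sec:model} states the assumptions. Section~\ref{sec:lower} gives the impossibility result, and Section~\ref{sec:rigid} the continuation inequality. Section~\ref{sec:design} constructs the ambiguity set, and Section~\ref{sec:mv} treats multivariate losses. All proofs are in the appendices.

\noindent\textbf{Notation:} We write $\log_k$ for the $k$-fold iterated logarithm, and $f\prec g$ if $f/g\to0$. For a law $P$ on $[0,\infty)$, let $\bar F_P$ be its survival function, $\Lambda_P=-\log\bar F_P$, and $v_{1-\beta}(P)=\inf\{t:\bar F_P(t)\le\beta\}$. For a set of laws, $\rho(\mathcal P)=\sup_{P\in\mathcal P}\rho(P)$. The L\'evy distance is $d_{\rm L}$. Positive constants $c,C$ may change from line to line.

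\section{Problem Setup and Modeling Assumptions}\label{sec:model}
\subsection{Problem Formulation}
We observe i.i.d.\ nonnegative losses $Z_1,\dots,Z_n$ with law $Q$ and empirical law $Q^{(n)}$. We describe the tail by the log-quantile function
\[
h_Q(y)=\log v_{1-e^{-y}}(Q),\qquad y>0.
\]
The sample reveals $h_Q$ for $y$ up to about $\log n$. The risk at level $\beta$ depends on its values for $y\ge\log(1/\beta)$.

\subsection{Assumptions on Risk Measure}
\begin{assumption}[\textbf{Tail-weighted risk}]\label{ass:risk}
For a probability measure $W$ on $(0,1]$,
\[
\rho_{1-\beta}(P)=\int v_{1-\beta t}(P)\,W(dt),\qquad\text{and}\qquad \xi_W:=\sup\Big\{a:\int t^{-a}\,W(dt)<\infty\Big\}>0 .
\]
\end{assumption}
For VaR, $W$ is the point mass at $1$ and $\xi_W=\infty$. For CVaR, $W$ is uniform and $\xi_W=1$. The weights in \cite{Deo}, which vary regularly at zero with index $\kappa>-1$, have $\xi_W=1+\kappa$.

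\subsection{Assumptions on Tail Behavior}
A \emph{restricted analytic function} is the restriction to a compact box of a function that is real analytic near the box.

\begin{definition}
A function is \emph{log-exp} if it is definable in $\R_{\rm an,exp}$, the real field expanded by $\exp$ and all restricted analytic functions.
\end{definition}

By \cite[Corollary~4.7]{DMM}, a log-exp function of one variable is given near $+\infty$ by a \emph{term}: a finite composition of constants, ring operations, restricted analytic functions, $\exp$ and $\log$. Quotients, real powers, derivatives and inverses of log-exp functions are log-exp.

\begin{assumption}[\textbf{Log-exp tail}]\label{ass:tail}
The law has unbounded support and a finite moment of some positive order. On some half-line $(t_0,\infty)$, either \emph{(a)} its survival function is log-exp, or \emph{(b)} it has a log-exp density.
\end{assumption}

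We also allow small deviations that need not be smooth. Let $\T$ be the set of laws $Q$ such that
\[
h_Q(y)-h_{Q_0}(y)=O(\exp(-y^c))
\]
for some $c>0$ and some $Q_0$ satisfying Assumption~\ref{ass:tail}. For example, $\T$ contains $(1-\varepsilon)Q_0+\varepsilon Q_1$ for any $\varepsilon<1$ and any contamination with $\bar F_{Q_1}=O(\bar F_{Q_0}^{1+c})$.

Each $Q\in\T$ has an index $\xi(Q)=\lim_{y\to\infty}h_Q(y)/y\in[0,\infty)$; see Theorem~\ref{thm:rigid}. It equals $1/\gamma$ if $\bar F_Q$ is regularly varying with index $-\gamma$, and it is zero for lognormal and lighter tails. Our moment condition is $\xi(Q)<\xi_W$. It is vacuous for VaR. For CVaR it says that some moment of order above one is finite.

\section{Limits of Tail Extrapolation}\label{sec:lower}
We begin with what no method can do. Call $Q$ \emph{asymptotically Pareto} if $\bar F_Q(t)\sim Ct^{-\gamma}$ for some $C,\gamma>0$.

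\begin{theorem}[\textbf{Impossibility Beyond the Range}]\label{thm:lower}
Suppose Assumption~\ref{ass:risk} holds. Fix $\vartheta>0$, an infinite set $\mathcal N$ of sample sizes, and any estimators $U_n=U_n(Z_1,\dots,Z_n)$.
\begin{enumerate}
\item[(i)] Suppose $\log_2(1/\beta_n)\ge(\log n)^\vartheta$ for $n\in\mathcal N$. Then there is an asymptotically Pareto $Q$, satisfying Assumption~\ref{ass:tail}(a) and $\xi(Q)<\xi_W$, such that for every $K>1$,
\[
\limsup_{n\in\mathcal N}\ Q^n\Big(\frac{U_n}{\rho_{1-\beta_n}(Q)}\notin[K^{-1},K]\Big)=1 .
\]
\item[(ii)] There is a law $Q$ of the same kind such that
\[
\limsup_{n\in\mathcal N}\ Q^n\big(|U_n-\xi(Q)|>\exp(-(\log n)^\vartheta)\big)=1.
\]
\end{enumerate}
\end{theorem}

The law $Q$ does not depend on $n$, and this is the difficulty. For a single $n$, one can simply change the tail beyond the data. Making such a change for infinitely many $n$ destroys the log-exp property. We instead store all the changes in the coefficients of finitely many convergent power series. The next lemma makes this possible.

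\begin{lemma}[\textbf{Hiding a constant}]\label{lem:hide}
Let $0<\vartheta\le1$. There are integers $k,J$ with the following property. Let $\mathbb A$ be the set of nonzero sums $\sum_{i=0}^{k-1}n_i2^{i/k}$ with integers $n_i\ge0$. For every large $\ell$ there is a finite sum
\[
g(w)=\sum_{j=1}^J\sum_{\alpha\in\mathbb A}b_{j\alpha}\exp(-\alpha w^{2^{-j}})
\]
such that $\sum|b_{j\alpha}|\le\exp(\ell^\vartheta)$ and $|1-g|\le e^{-6\ell}$ on $[1,\ell]$.
\end{lemma}

Take $\ell=\log n$ and let $w$ be the logarithm of the loss. Then $1-g$ is invisible on the range of the data, but tends to one at infinity. Adding a small multiple of $w(1-g(w))$ to the cumulative hazard therefore changes the tail index without being detected.

\section{Rigidity of Log-Exp Tails}\label{sec:rigid}
Analytic continuation along a sector loses a fixed fraction of the correct digits each time $y$ doubles. The data supply about $\log n$ digits, so this method is exhausted when $y$ is a power of $\log n$. That is far short of \eqref{eq:range}.

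The way forward is that the terms which force short continuation steps also decay quickly. Consider $\xi+1/\log y+y^{-1/2}+e^{-\sqrt y}$. The last term limits the step length, but it soon drops below the current error. It can then be discarded, and the steps become much longer. The same later happens to each of the other nonconstant terms.

\begin{definition}[Layered function]\label{def:layered}
A function $D$ on $[x_0,\infty)$ is \emph{$k$-layered} if $D=D_\infty+G_1+\dots+G_m$, where $m\le k$, the constant $D_\infty$ has modulus at most $k$, and each layer $G_i$ has a scale $\mu_i$ such that:
\begin{enumerate}
\item[(L1)] $\mu_i$ is positive, convex and $C^1$, with $1/k\le\mu_i'\le k\mu_i^2$;
\item[(L2)] $|G_i(x)|\le\exp(-e^{\mu_i(x)})$ for $x\ge x_0$;
\item[(L3)] for each $x\ge x_0$, $G_i$ extends holomorphically to the disc with center $x$ and radius $1/(k\mu_i'(x))$, and $|G_i|\le1$ there.
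\end{enumerate}
\end{definition}

The scales are not prescribed. In particular, the difference of any two $k$-layered functions is $2k$-layered.

\begin{proposition}[\textbf{Layer Decomposition}]\label{prop:layers}
Let $F$ be log-exp and bounded near $+\infty$. There are integers $d,k\ge1$ and a $k$-layered function $D$ on $[k,\infty)$ such that $F(y)=D(\log_dy)$ whenever $\log_dy\ge k$.
\end{proposition}

\begin{proposition}[\textbf{Continuation Inequality}]\label{prop:propagate}
For each $k$ there are $c,u_*>0$, depending only on $k$, with the following property. If $D$ is $k$-layered on $[x_0,\infty)$ and $u\ge u_*$, then
\[
\sup_{[x_0,\,x_0+u^{-3}]}|D|\le\exp(-e^{u})\quad\Longrightarrow\quad\sup_{[x_0,\infty)}|D|\le\exp(-e^{cu}).
\]
\end{proposition}

We use these results through the following property of a class of laws.

\begin{definition}[Rigid class]\label{def:rigid}
A class $\Cl$ of laws is \emph{rigid} if the following hold.
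\begin{enumerate}
\item[(R1)] There is $k\ge1$ such that, for all $Q\in\Cl$, $y\ge k$ and $s\ge0$,
\[
h_Q(y)\ge0\qquad\text{and}\qquad h_Q(y+s)\le h_Q(y)+ks+\exp(-y^{1/k}).
\]
\item[(R2)] For every $a>0$ there are $c,L_0>0$ such that, for all $P,Q\in\Cl$ and $L\ge L_0$,
\[
\sup_{[L/2,L]}|h_P-h_Q|\le\exp(-L^a)\quad\Longrightarrow\quad\sup_{y\ge L}\frac{|h_P(y)-h_Q(y)|}{y}\le\exp(-L^c).
\]
\end{enumerate}
\end{definition}

\begin{theorem}[\textbf{Rigidity}]\label{thm:rigid}
$\T$ is a countable union of rigid classes. For every $Q\in\T$ the index $\xi(Q)$ exists. Moreover, for every $\eta>0$ and all large $y$,
\begin{equation}\label{eq:growth}
h_Q(y+s)\le h_Q(y)+(\xi(Q)+\eta)s+1\qquad\text{for all }s\ge0 .
\end{equation}
\end{theorem}

\section{Design of a Safe, Rate-Preserving Ambiguity Set}\label{sec:design}
\noindent\textbf{Choice of nominal distribution:} Write $\T=\bigcup_{j\ge1}\Cl_j$ with each $\Cl_j$ rigid. Fix a $d_{\rm L}$-dense sequence in each $\Cl_j$. Let $\hat\jmath_n$ be the least $j$ whose sequence contains a law $P$ with
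\[
d_{\rm L}(P,Q^{(n)})<n^{-1/3},
\]
and let $\hat Q_n$ be the first such law in that sequence. Such a $j$ exists because $\T$ is weakly dense, and the selection is measurable. Thus $\hat Q_n$ is a fit from the simplest class that the data do not reject.

\noindent\textbf{Choice of ambiguity set:} Take radii such that
\begin{equation}\label{eq:radius}
\delta_n\to0\qquad\text{and}\qquad\delta_n\exp((\log n)^c)\to\infty\quad\text{for every }c>0 .
\end{equation}
Define
\[
\hat{\mathcal P}_n=\big\{P:\ s^{\delta_n}v_{1-s}(\hat Q_n)\le v_{1-s}(P)\le s^{-\delta_n}v_{1-s}(\hat Q_n)\ \text{ for all }0<s\le n^{-1/4}\big\}.
\]
The upper envelope is itself a quantile function. Hence, for $\beta\le n^{-1/4}$, the worst case has the closed form
\begin{equation}\label{eq:wc}
\rho_{1-\beta}(\hat{\mathcal P}_n)=\int(\beta t)^{-\delta_n}\,v_{1-\beta t}(\hat Q_n)\,W(dt).
\end{equation}
Unlike the design in \cite{Deo}, this set admits laws with a slightly larger index than the nominal one. It must do so to contain $Q$ whenever the index has been underestimated.

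\begin{theorem}[\textbf{Safety and Inflation at All Levels}]\label{thm:design}
Let $Q\in\T$ and let \eqref{eq:radius} hold. There is $c=c(Q)>0$ such that, almost surely for all large $n$:
\begin{enumerate}
\item[(i)] $|h_{\hat Q_n}(y)-h_Q(y)|\le y\exp(-(\log n)^c)$ for all $y\ge\frac14\log n$. In particular,
\[
Q\in\hat{\mathcal P}_n\qquad\text{and}\qquad|\xi(\hat Q_n)-\xi(Q)|\le\exp(-(\log n)^c).
\]
\item[(ii)] If Assumption~\ref{ass:risk} holds and $\xi(Q)<\xi_W$, then
\[
1\le\frac{\rho_{1-\beta}(\hat{\mathcal P}_n)}{\rho_{1-\beta}(Q)}\le\beta^{-3\delta_n}\qquad\text{for all }0<\beta\le n^{-1/4}.
\]
\end{enumerate}
\end{theorem}

When $\xi(Q)>0$, part (ii) gives weak rate preservation uniformly over all $\beta\le n^{-1/4}$, with no lower limit on $\beta$. Strong rate preservation does have a limit, and Theorems~\ref{thm:lower} and~\ref{thm:design} identify it.

\begin{corollary}[\textbf{The Exact Range}]\label{cor:range}
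Suppose Assumption~\ref{ass:risk} holds and $0<\beta_n\le n^{-1/4}$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\log\log\log(1/\beta_n)=o(\log\log n)$.
\item[(b)] There are estimators $U_n$ such that $U_n/\rho_{1-\beta_n}(Q)\to1$ in probability for every $Q$ satisfying Assumption~\ref{ass:tail}(a) and $\xi(Q)<\xi_W$.
\item[(c)] There are data-driven ambiguity sets $\hat{\mathcal P}_n$ such that, for every $Q\in\T$ with $\xi(Q)<\xi_W$, almost surely $Q\in\hat{\mathcal P}_n$ for all large $n$ and
\[
\sup_{\beta_n\le\beta\le n^{-1/4}}\left|\frac{\rho_{1-\beta}(\hat{\mathcal P}_n)}{\rho_{1-\beta}(Q)}-1\right|\to0 .
\]
\end{enumerate}
Under \emph{(a)}, the construction above satisfies \emph{(c)} with $\delta_n=(\log(1/\beta_n))^{-2}$.
\end{corollary}

\begin{remark}
Condition \eqref{eq:radius} is also sharp. Suppose $\delta_n\le\exp(-(\log n)^\vartheta)$ on an infinite set $\mathcal N$, and take $\log(1/\beta_n)=\exp((\log n)^\vartheta)$. Any evaluation satisfying Theorem~\ref{thm:design}(ii) would be within a factor $e^3$ of the truth along $\mathcal N$. Theorem~\ref{thm:lower}(i) rules this out.
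\end{remark}

\begin{remark}
The sample size from which the guarantees hold depends on $Q$. This is unavoidable, since the formula may start beyond the range of any given sample. The construction identifies what the data determine. We do not propose it as a numerical method.
\end{remark}

\section{Multivariate Extension}\label{sec:mv}
Let $Z=\Psi(X)$ for a random vector $X$ in a Euclidean space. Only the losses need to be observed; $\Psi$ and the law of $X$ may be unknown. A function is \emph{subanalytic} (always meant globally) if it is definable in the real field expanded by the restricted analytic functions alone. Every semialgebraic function is subanalytic.

\begin{assumption}[\textbf{Subanalytic factor model}]\label{ass:mv}
$X$ has a density $Be^{-V}$. The functions $B,V,\Psi$ are nonnegative and subanalytic, and $\Psi(X)$ has unbounded support.
\end{assumption}

This covers Gaussian vectors and Student vectors with rational degrees of freedom. It also covers gamma, Weibull and generalized Pareto factors with rational shapes, and independent combinations of all these. Lognormal factors are not included.

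Let $\T_{\rm mv}$ be the set of resulting loss laws. Their survival functions are parametric integrals, which need not be log-exp, so a separate argument is required.

\begin{proposition}\label{prop:mv}
$\T_{\rm mv}$ is a countable union of rigid classes. Each $Q\in\T_{\rm mv}$ has a finite index and satisfies \eqref{eq:growth}.
\end{proposition}

\begin{corollary}\label{cor:mv}
Add these classes to the list $(\Cl_j)$. Then Theorem~\ref{thm:design} and Corollary~\ref{cor:range} hold with $\T\cup\T_{\rm mv}$ in place of $\T$.
\end{corollary}

\begin{example}[\textbf{Losses defined by optimization}]
Suppose $\Psi(x)$ is the finite, nonnegative optimal value of a linear or quadratic program whose data are semialgebraic in $x$. Then $\Psi$ is semialgebraic. Examples are recourse costs and shortfalls in clearing networks of the Eisenberg--Noe type \cite{EN}. Deductibles, caps and default thresholds preserve this property. If such a loss is unbounded and its factors are as above, its risk can be evaluated safely and with vanishing relative error throughout \eqref{eq:range}, provided $\xi(Q)<\xi_W$. Heavy and light factors may appear together.
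\end{example}

\appendix
\section{Proofs of Main Results}
We use four standard facts.
\begin{enumerate}
\item[(F1)] There is an absolute $\omega\in(0,1)$ with the following property. If $f$ is holomorphic with $|f|\le1$ on $|z-z_0|<r$, and $|f|\le\varepsilon\le1$ on $[z_0,z_0+r/4]$, then $|f|\le\varepsilon^\omega$ on $|z-z_0|\le r/2$.
\item[(F2)] If $f$ is holomorphic with $|f|\le e^E$ on $|z-z_0|<r$, where $E\ge0$, and $|f|\le1$ on $[z_0,z_0+r)$, then $\log|f(z)|\le\frac4\pi E\sqrt{|z-z_0|/r}$.
\item[(F3)] If $|f|\le\varepsilon\le1$ and $|f''|\le K$ on an interval of length at least $2$, then $|f'|\le(2+K)\sqrt\varepsilon$ there.
\item[(F4)] Log-exp germs at $+\infty$ form a Hardy field. Each is eventually $C^2$ and monotone, and $\lim f/g=\lim f'/g'$ whenever $|g|\to\infty$.
\end{enumerate}
The first two follow from the two-constants theorem \cite[Section~4.3]{Ransford}; for (F2), a square root maps the slit disc to a half-disc. Fact (F3) follows from Taylor's formula, and (F4) from the o-minimality of $\R_{\rm an,exp}$ \cite{DMM}.

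\subsection{Proofs from Section~\ref{sec:lower}}
We need the following density estimate.

\begin{lemma}\label{lem:dense}
For the set $\mathbb A$ in Lemma~\ref{lem:hide}, ${\rm dist}(\lambda,\mathbb A)=O(\lambda^{1-k})$ as $\lambda\to\infty$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:hide}:} Put $\eta=\vartheta/4$, $\lambda_0=\ell^\eta$ and $M=\exp(\ell^{4\eta})\le e^\ell$. Choose $k\ge1+3/\eta$ and $J\ge1+6/\eta$.

Suppose no such $g$ exists. By the Hahn--Banach theorem in $C[1,\ell]$, there is a signed measure $\nu$ on $[1,\ell]$ with $\int d\nu=1$ and $\|\nu\|\le e^{6\ell}$, such that the entire functions
\[
N_j(\lambda)=\int\exp(-\lambda w^{2^{-j}})\,\nu(dw),\qquad1\le j\le J,
\]
satisfy $|N_j|\le1/M$ on $\mathbb A$. Note that $N_j(0)=1$. We derive a contradiction for large $\ell$.

\noindent\textbf{Step 1: $|N_j|\le3/M$ on $[\lambda_0,\infty)$.} Let $m=\lceil\ell\rceil$. For $v\ge0$ we have $v^me^{-\lambda_0v}/m!\le\lambda_0^{-m}$. Hence
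\[
|N_j^{(m)}|/m!\le e^{6\ell}\lambda_0^{-m}\le e^{-2\ell}\qquad\text{on }[\lambda_0,\infty).
\]
So on any unit interval $I$ in this ray, $N_j$ is within $e^{-2\ell}$ of a polynomial $p$ of degree below $m$. Markov's inequality gives $\|p'\|_I\le2m^2\|p\|_I$. By Lemma~\ref{lem:dense}, every point of $I$ is within $O(\ell^{-3})$ of $\mathbb A\cap I$. Therefore $\|p\|_I\le2\max_{\mathbb A\cap I}|p|$, and $|N_j|\le2/M+3e^{-2\ell}\le3/M$ on $I$.

\noindent\textbf{Step 2: each square root improves the moments of $\nu$.} Let $E_1=7\ell$ and $E_{j+1}=\max(E_j\ell^{-\eta/5},\ell^{3\eta})$. We claim that, for $j\le J$,
\begin{equation}\label{eq:moments}
\Big|\int w^{i2^{-j}}\nu(dw)\Big|\le e^{E_j}\,\Gamma(1+i/2)\qquad\text{for all integers }i\ge0 .
\end{equation}
For $j=1$ this follows from $w^s\le e^w\Gamma(1+s)$.

Assume \eqref{eq:moments} for $j$. Expanding the exponential gives
\begin{equation}\label{eq:entire}
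|N_j(\lambda)|\le e^{E_j}\sum_{i\ge0}\frac{|\lambda|^i\,\Gamma(1+i/2)}{i!}\le Ce^{E_j+|\lambda|^2}.
\end{equation}
Since $E_j\ge\ell^{3\eta}$, we have $\lambda_0=o(\sqrt{E_j})$. Thus $|N_j|\le e^{6E_j}$ on $|\lambda-\lambda_0|<\sqrt{E_j}$. By Step 1 and (F2),
\[
\log|N_j(\lambda)|\le CE_j^{3/4}\lambda_0^{1/2}\le CE_j\ell^{-\eta/4}\qquad\text{for }|\lambda-\lambda_0|\le2\lambda_0 .
\]
With Step 1, this bound holds on the unit circle and on all of $[0,\infty)$.

Let $\mathcal H$ be the Hankel contour formed by the unit circle and both sides of $(-\infty,-1]$. Hankel's formula and Fubini's theorem give, for $s\ge1/2$,
\[
\Big|\int w^{s2^{-j}}\nu(dw)\Big|=\frac{\Gamma(1+s)}{2\pi}\Big|\int_{\mathcal H}N_j(-z)\,z^{-s-1}dz\Big|\le2\,\Gamma(1+s)\exp(CE_j\ell^{-\eta/4}).
\]
Taking $s=i/2$ proves \eqref{eq:moments} for $j+1$. The case $i=0$ is trivial.

\noindent\textbf{Step 3: contradiction.} By the choice of $J$, we have $E_J=\ell^{3\eta}$. By \eqref{eq:entire}, $|N_J|\le\exp(2\ell^{3\eta})$ on $|\lambda-\lambda_0|<2\lambda_0$. Step 1 and (F1) now give
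\[
1=|N_J(0)|\le(3/M)^\omega\exp(2\ell^{3\eta}).
\]
The right side tends to zero, a contradiction.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lower}:} We may assume $\vartheta\le1$. Take $k,J,\mathbb A$ from Lemma~\ref{lem:hide}, applied with $\vartheta/2$.

\noindent\textbf{Step 1: a Banach ball of log-exp laws.} For an absolutely summable family $b=(b_0,(b_{j\alpha}))$ with $\ell^1$ norm $\|b\|$, put
\[
f_b(w)=b_0+\sum_{j\le J}\sum_{\alpha\in\mathbb A}b_{j\alpha}\exp(-\alpha w^{2^{-j}}),\qquad w\ge1 .
\]
Then $|f_b^{(i)}(w)|\le C\|b\|w^{-i}$ for $i\le2$. The function $f_b$ is a power series with summable coefficients in the $kJ$ quantities $\exp(-2^{i/k}w^{2^{-j}})$, which lie in $[0,1/e]$. It is therefore log-exp.

Fix $\gamma\ge2$ with $2/\gamma<\xi_W$. Define $Q_b$ on $[e,\infty)$ by
\[
\Lambda_{Q_b}(e^w)=\gamma(w-1)(1+f_b(w)).
\]
Let $\mathbb B$ be an open ball about $0$, so small that the derivative of the right side lies in $[3\gamma/4,5\gamma/4]$ for $b\in\mathbb B$. Each such $Q_b$ satisfies Assumption~\ref{ass:tail}(a). It is asymptotically Pareto, with $\xi(Q_b)=1/(\gamma(1+b_0))<\xi_W$. Since $0<h_{Q_b}'\le2/\gamma$,
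\begin{equation}\label{eq:riskvar}
\log\rho_{1-\beta}(Q_b)=h_{Q_b}(\log(1/\beta))+O(1),\qquad\text{uniformly in $b$ and $\beta$.}
\end{equation}

For part (i), set $\psi_n(b)=\log\rho_{1-\beta_n}(Q_b)$ and $T_n=\log U_n$, with $T_n=-\infty$ if $U_n\le0$. For part (ii), let $\psi_n(b)$ and $T_n$ be $\xi(Q_b)$ and $U_n$, each multiplied by $\exp((\log n)^\vartheta)$. For fixed $n$, the map $\psi_n$ is continuous; in case (i) this follows by dominated convergence. The map $b\mapsto Q_b^n$ is continuous in total variation, by Scheff\'e's lemma.

\noindent\textbf{Step 2: invisible directions.} Let $\ell=\log n$ and $M=\exp(\ell^{\vartheta/2})$, and take $g$ from Lemma~\ref{lem:hide}. Let $e_n$ be the coefficient family of $M^{-2}(1-g)$. Then $\|e_n\|\le2/M\to0$. On $[1,\ell]$ we have $|f_{e_n}|\le n^{-6}$, and so $|f_{e_n}'|\le Cn^{-3}$ by (F3).

Fix $b\in\mathbb B$ and let $s\in[0,1]$. The densities of $\log Z$ under $Q_b$ and $Q_{b+se_n}$ have ratio $1+O(\ell n^{-3})$ on $[1,\ell]$. Both put mass $O(n^{-3/2})$ beyond $\ell$. Hence
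\begin{equation}\label{eq:tv}
\sup_{0\le s\le1}\|Q^n_{b+se_n}-Q_b^n\|_{\rm TV}\to0 .
\end{equation}

On the other hand, for fixed $s\ne s'$,
\begin{equation}\label{eq:sep}
|\psi_n(b+se_n)-\psi_n(b+s'e_n)|\to\infty\qquad\text{along }\mathcal N .
\end{equation}
For (ii), this holds because the indices differ by at least $cM^{-2}$, and $M^{-2}\exp(\ell^\vartheta)\to\infty$. For (i), let $y_n=\log(1/\beta_n)\ge\exp(\ell^\vartheta)$. For $w$ of order $y_n$ we have $|g(w)|\le M\exp(-w^{2^{-J}})\le1/2$. So the two cumulative hazards differ by at least $cM^{-2}y_n$ there. Their slopes are bounded, so the two log-quantiles at $y_n$ also differ by at least $cM^{-2}y_n$, which tends to infinity. Now use \eqref{eq:riskvar}.

\noindent\textbf{Step 3: one law for infinitely many $n$.} Let $O_m$ be the set of $b\in\mathbb B$ such that
\[
Q_b^n(|T_n-\psi_n(b)|>m)>1-1/m\qquad\text{for some }n\in\mathcal N\text{ with }n\ge m .
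\]
This set is open, by the continuity in Step 1 and Fatou's lemma.

It is also dense. Given $b$, consider the points $b_i=b+\frac{i}{2m}e_n$ for $0\le i\le2m$. For large $n\in\mathcal N$, the events $\{|T_n-\psi_n(b_i)|\le m\}$ are disjoint by \eqref{eq:sep}. One of them has $Q_b^n$-probability at most $1/(2m+1)$. By \eqref{eq:tv}, the corresponding $b_i$ lies in $O_m$, and it tends to $b$.

By Baire's theorem, $\bigcap_mO_m$ contains a point $b$. The law $Q_b$ has the required property.\qed

\subsection{Proofs from Section~\ref{sec:rigid}}
We work with germs at $+\infty$. Given positive germs $1\prec\phi_1\prec\dots\prec\phi_m$, let
\[
\fM_j=\{\exp(a_1\phi_1+\dots+a_j\phi_j):a\in\R^j\}.
\]
We call these germs \emph{monomials}. A monomial is \emph{small} if it tends to zero, that is, if its last nonzero $a_i$ is negative.

Let $K_j$ be the set of germs $\fm\,\Phi(\fn_1,\dots,\fn_p)$, where $\fm,\fn_i\in\fM_j$, the $\fn_i$ are small, and $\Phi$ is a convergent real power series. We call $(\phi_1,\dots,\phi_m)$ a \emph{tower} if $\phi_1=\log_dy$ for some $d\ge1$, and $\phi_j\in K_{j-1}$ for $j\ge2$. All germs arising from a tower are log-exp. Prepending $\log\phi_1$ to a tower gives another tower.

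\begin{lemma}\label{lem:normal}
Each nonzero $f\in K_j$ has a normal form $f=c\,\fd\,(1+\Phi(\fn))$. Here $c\ne0$ is real, $\fd\in\fM_j$, $\fn$ is a tuple of small monomials in $\fM_j$, and $\Phi$ is a convergent series with $\Phi(0)=0$.
\end{lemma}

\begin{lemma}\label{lem:tower}
Every log-exp germ lies in $K_m$ for some tower $(\phi_1,\dots,\phi_m)$.
\end{lemma}

\begin{lemma}\label{lem:discs}
Regard a tower as a family of functions of $x=\phi_1$. There are $\varepsilon_j>0$ with the following property. Every small monomial in $\fM_j$ extends holomorphically, for large $x$, to the disc $\Delta_j(x)$ with center $x$ and radius $\varepsilon_j\phi_j(x)/\phi_j'(x)$. Its supremum on that disc tends to zero as $x\to\infty$.
\end{lemma}

\noindent\textbf{Proof of Proposition~\ref{prop:layers}:} Since $F$ is bounded, Lemmas~\ref{lem:normal} and~\ref{lem:tower} give $F=\Phi(\fn_1,\dots,\fn_p)$, with $\Phi$ convergent and the $\fn_i$ small monomials of a tower. Prepend two logarithms to the tower, and use the new $x=\phi_1=\log_dy$ as the variable. Then $\phi_2=e^x$ and $\phi_3=\exp(e^x)$, and no $\fn_i$ lies in $\fM_2$.

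Let $F_j$ be obtained from $F$ by replacing each $\fn_i\notin\fM_j$ by zero. Then $F_2=\Phi(0)$ and $F_m=F$. For $j\ge3$, put
\[
G_j=F_j-F_{j-1},\qquad\mu_j=\tfrac12\log\phi_j .
\]
We check Definition~\ref{def:layered} for large $x$.

Since $\mu_j\ge e^x/2$, (F4) shows that $\mu_j'$ increases to infinity. Since $1/\mu_j\to0$, it also shows that $\mu_j'/\mu_j^2\to0$. This gives (L1).

The functions $F_j$ and $F_{j-1}$ differ only through monomials in $\fM_j\setminus\fM_{j-1}$, and these are $O(e^{-c\phi_j})$. Hence $|G_j|\le\exp(-\phi_j^{1/2})$ eventually, which is (L2).

By Lemma~\ref{lem:discs}, both $F_j$ and $F_{j-1}$ are holomorphic on $\Delta_j(x)$, and both tend uniformly to $\Phi(0)$ there. That disc has radius $\varepsilon_j/(2\mu_j'(x))$. This gives (L3) once $k$ is large.\qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:propagate}:} Choose $\sigma\in(0,1/4)$ with $9k^2\sigma\log(1/\omega)\le1/4$. Put $\varrho=u^{-3}$ and $u_j=\sigma^ju$. Throughout, $u$ is large in terms of $k$ only.

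We construct points $x_0\le x_1\le\dots\le x_m$ and functions $D_0=D,D_1,\dots,D_m$. Each function is obtained from the previous one by deleting a layer, and they satisfy
\begin{equation}\label{eq:ind}
|D_j|\le\exp(-e^{u_j})\quad\text{on }[x_j,x_j+\varrho].
\end{equation}
For $j=0$ this is the hypothesis. Suppose it holds for some $j<m$. Put $v=2u_{j+1}$. Let $x_{j+1}$ be the first $x\ge x_j$ at which the scale of some layer of $D_j$ is at least $v$. We claim that
\begin{equation}\label{eq:claim}
|D_j|\le\exp(-e^{u_j/2})\quad\text{on }[x_j,x_{j+1}+\varrho].
\end{equation}

If $x_{j+1}=x_j$, this follows from \eqref{eq:ind}. Otherwise, all scales of $D_j$ are at most $v$ on $[x_j,x_{j+1}]$. Let $S$ be their sum, and put $r(x)=1/(kS'(x))$. By (L1), $r$ is nonincreasing, and on this interval
\[
0<S\le kv,\qquad4\varrho\le(k^3v^2)^{-1}\le r\le1 .
\]
By (L3), $D_j/(2k)$ is holomorphic and bounded by one on the disc of radius $r(x)$ about $x$. We apply (F1) repeatedly. Each application lengthens the interval on which $D_j/(2k)$ is known to be small, and raises the bound to the power $\omega$.

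First use discs about $x_j$ with radii $4\varrho,8\varrho,\dots$. After $O(\log u)$ applications, the interval contains $[x_j,x_j+r(x_j)/4]$.

Next use the centers $z_0=x_j$ and $z_{l+1}=z_l+r(z_l)/4$, for as long as $z_l\le x_{j+1}$. The application at $z_l$ extends the interval to $z_l+r(z_l)/2$. Since $r$ is nonincreasing, this covers the segment needed at $z_{l+1}$. The last application reaches $x_{j+1}+\varrho$. By convexity, $S(z_{l+1})-S(z_l)\ge1/(4k)$. So there are at most $4k^2v+1$ centers.

The total number of applications is at most $8k^2\sigma u_j+O(\log u)\le9k^2\sigma u_j$. By the choice of $\sigma$, the final bound on $|D_j|$ is at most $2k\exp(-e^{3u_j/4})$. This proves \eqref{eq:claim}.

Now delete a layer whose scale is at least $v$ at $x_{j+1}$, and call the result $D_{j+1}$. By (L2),
\begin{equation}\label{eq:drop}
|D_j-D_{j+1}|\le\exp(-e^{2u_{j+1}})\quad\text{on }[x_{j+1},\infty).
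\end{equation}
Together, \eqref{eq:claim} and \eqref{eq:drop} give \eqref{eq:ind} for $j+1$.

Finally, $D_m$ is constant, so \eqref{eq:ind} bounds it everywhere. Combining this with \eqref{eq:claim} and \eqref{eq:drop} gives $|D|\le(k+1)\exp(-e^{u_m})$ on $[x_0,\infty)$. Take $c=\sigma^k/2$.\qed

\medskip
We record the form in which this result is used. Fix $d,k\ge1$ and $a>0$. Suppose $f(y)=yD(\log_dy)$ for $y\ge0.6L$, where $D$ is $k$-layered on $[\log_d(0.6L),\infty)$. Then, for $L\ge L_0(d,k,a)$,
\begin{equation}\label{eq:use}
\sup_{[0.6L,\,0.9L]}|f|\le\exp(-L^a)\quad\Longrightarrow\quad|f(y)|\le y\exp(-L^c)\ \text{ for all }y\ge0.6L,
\end{equation}
where $c=c(k,a)>0$. To see this, take $u=a\log L$. For large $L$, the image of $[0.6L,0.9L]$ under $\log_d$ has length at least $(\log L)^{-2}\ge u^{-3}$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:rigid}:}

\noindent\textbf{Case i) Log-exp survival function.} Here $h_Q$ is log-exp, and the moment condition gives $h_Q(y)=O(y)$. By (F4), $h_Q'$ has a finite limit $\xi(Q)$. This proves \eqref{eq:growth}.

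By Proposition~\ref{prop:layers}, there are integers $d,k$ with two properties. First, $h_Q$ is nonnegative and $k$-Lipschitz on $[k,\infty)$. Second, $h_Q(y)/y=D(\log_dy)$ with $D$ being $k$-layered on $[k,\infty)$. Group the laws by $(d,k)$. Each group satisfies (R1). It satisfies (R2) by \eqref{eq:use}, applied to $h_P-h_Q$ with $2k$ in place of $k$.

\noindent\textbf{Case ii) Log-exp density.} Write the density of $\log Z$ as $e^{-\tau(w)}$ for large $w$. By (F4) and the moment condition, $\tau$ is eventually increasing, with $\tau(w)\ge cw$. Its inverse $A$ is log-exp, unbounded and $O(s)$. By (F4), $A'$ has a finite limit $\xi$, $A'(s)\ge s^{-2}$ eventually, and $A''/A'\to0$.

Let $h=h_Q$ and $s(y)=\tau(h(y))$. Differentiating $e^{-y}=\int_{h(y)}^\infty e^{-\tau}$ and changing variables gives
\[
h=A\circ s,\qquad s(y)=y+\log h'(y),\qquad h'(y)=\int_0^\infty e^{-t}A'(s(y)+t)\,dt\sim A'(s(y)).
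\]
Hence $h'\to\xi$, which proves \eqref{eq:growth}. Also $s'\to1$, and so $h''/h'=s'-1\to0$.

Therefore there are $d,k$ such that these identities hold on $[k,\infty)$, together with
\[
h\ge0,\qquad y^{-3}\le h'\le k,\qquad|h''|\le k,\qquad0\le A(s)\le ks,\qquad0<A'\le k .
\]
By Proposition~\ref{prop:layers}, we may also require $A(s)/s=D(\log_ds)$ with $D$ being $k$-layered on $[k,\infty)$. Group the laws by $(d,k)$. Property (R1) is clear.

For (R2), take two laws in one group, and mark the second with tildes. Suppose $|h-\tilde h|\le\varepsilon:=\exp(-L^a)$ on $[L/2,L]$. By (F3), $|h'-\tilde h'|\le C\sqrt\varepsilon$ there. Hence $|s-\tilde s|\le CL^3\sqrt\varepsilon$, and
\[
|A(s(y))-\tilde A(s(y))|\le|h(y)-\tilde h(y)|+k|s(y)-\tilde s(y)|\le\exp(-L^{a/2}).
\]
For large $L$, the set $s([L/2,L])$ contains $[0.6L,0.9L]$. So \eqref{eq:use} gives $|A(t)-\tilde A(t)|\le\delta t$ for all $t\ge0.6L$, where $\delta=\exp(-L^c)$.

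It remains to pass back to $h$. For $w\ge A(0.6L)$, integration by parts gives
\[
\bar F_Q(e^w)=\int_{0.6L}^\infty e^{-t}\,(A(t)-w)^+\,dt,
\]
and likewise for $\tilde Q$. Fix $y\ge L$, and put $w=h(y)$ and $\tilde w=w+2\delta y$. For $0.6L\le t\le2y$ we have $\tilde A(t)-\tilde w\le A(t)-w$, and the right side is negative at $t=0.6L$. Therefore
\[
\bar F_{\tilde Q}(e^{\tilde w})\le e^{-y}+\int_{2y}^\infty kte^{-t}dt\le\exp(-y+e^{-y/2}).
\]
It follows that $\tilde h(y)\le h(y)+2\delta y+ke^{-y/2}$. Exchanging the two laws and decreasing $c$ proves (R2).

\noindent\textbf{Case iii) Perturbations.} Let $\Cl$ be one of the rigid classes above, and let $j\ge1$ be an integer. Consider the laws $Q$ for which some $Q_0\in\Cl$ satisfies
\[
h_Q(y)\ge0\quad\text{and}\quad|h_Q(y)-h_{Q_0}(y)|\le\exp(-y^{1/j})\qquad\text{for }y\ge j.
\]
They satisfy (R1) with a larger $k$. They satisfy (R2) by the triangle inequality, using (R2) for $\Cl$ with the exponent $\frac12\min(a,1/j)$. These countably many classes cover $\T$. Since $h_{Q_0}'\to\xi(Q_0)$, the index and \eqref{eq:growth} carry over to $Q$.\qed

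\subsection{Proofs from Section~\ref{sec:design}}
\noindent\textbf{Proof of Theorem~\ref{thm:design}: (i)} The Dvoretzky--Kiefer--Wolfowitz inequality and the Borel--Cantelli lemma show that, almost surely, $d_{\rm L}(Q,Q^{(n)})\le n^{-1/3}/2$ for all large $n$.

Let $j_*$ be the least $j$ such that $Q$ lies in the weak closure of $\Cl_j$. The finitely many earlier classes are at positive distance from $Q$. Hence $\hat\jmath_n=j_*$ for all large $n$.

Fix such an $n$, and put $L=\frac18\log n$. Choose $P_m\in\Cl_{j_*}$ converging weakly to $Q$. For large $m$,
\[
d_{\rm L}(\hat Q_n,P_m)<2n^{-1/3}<e^{-2L}.
\]
Let $(P,P')$ be this pair of laws in either order. The definition of the L\'evy distance gives
\[
v_{1-s}(P)\le v_{1-s+e^{-2L}}(P')+e^{-2L}\qquad\text{for }s>e^{-2L}.
\]
Take $s=e^{-y}$ with $y\in[L/2,L]$, and let $k$ be the constant in (R1) for $\Cl_{j_*}$. Then
\[
h_P(y)\le h_{P'}(y+2e^{-L})+e^{-2L}\le h_{P'}(y)+\exp(-L^{1/(2k)}).
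\]
By (R2), $|h_{\hat Q_n}(y)-h_{P_m}(y)|\le y\exp(-L^c)$ for all $y\ge L$, where $c$ depends only on $j_*$.

Let $m\to\infty$. The bound passes to $h_Q$ at its continuity points. By left continuity of quantile functions, it holds for all $y>L$. Decreasing $c$ gives the first assertion. The other two follow from \eqref{eq:radius} and from letting $y\to\infty$.

\noindent\textbf{(ii)} The lower bound holds because $Q\in\hat{\mathcal P}_n$. The same inclusion and \eqref{eq:wc} give
\[
\rho_{1-\beta}(\hat{\mathcal P}_n)\le\beta^{-2\delta_n}\int t^{-2\delta_n}v_{1-\beta t}(Q)\,W(dt).
\]
Choose $\eta>0$ with $\xi(Q)+2\eta<\xi_W$. By \eqref{eq:growth},
\[
v_{1-\beta t}(Q)\le e\,t^{-\xi(Q)-\eta}\,v_{1-\beta}(Q)\le e\,t^{-\xi(Q)-\eta}\rho_{1-\beta}(Q).
\]
For large $n$ we also have $t^{-2\delta_n}-1\le C\delta_nt^{-\eta}$ on $(0,1]$. So the integral is at most $(1+C\delta_n)\rho_{1-\beta}(Q)$, with $C$ independent of $\beta$ and $n$. Finally, $1+C\delta_n\le\beta^{-\delta_n}$ once $\frac14\log n\ge C$.\qed

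\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:range}:} Assume (a), and take $\delta_n=(\log(1/\beta_n))^{-2}$. Then $\delta_n\to0$ and $\log(1/\delta_n)=(\log n)^{o(1)}$, so \eqref{eq:radius} holds. Also $\beta_n^{-3\delta_n}\to1$. Theorem~\ref{thm:design} therefore gives (c).

Statement (c) implies (b), with $U_n=\rho_{1-\beta_n}(\hat{\mathcal P}_n)$.

If (a) fails, then $\log_2(1/\beta_n)\ge(\log n)^\vartheta$ for some $\vartheta>0$ and infinitely many $n$. Theorem~\ref{thm:lower}(i) then shows that (b) fails.\qed

\subsection{Proofs from Section~\ref{sec:mv}}
A function is \emph{constructible} if it is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. We use three known results.
\begin{enumerate}
\item[(S1)] Suppose a constructible function is integrable in some of its variables for all values of the others. Then its integral is constructible \cite[Theorem~1.3]{CM}.
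\item[(S2)] A subanalytic function of one variable has a convergent Puiseux expansion at $+\infty$. Hence a constructible one is eventually a polynomial in $\log t$ with such expansions as coefficients.
\item[(S3)] Given finitely many subanalytic functions of $(t,s)$, the plane splits into finitely many subanalytic cylinders. On each open cylinder, every one of the functions has the form $a(t)|s-\theta(t)|^rU(\varphi(t,s))$. Here $\varphi$ is bounded, with components $a_i(t)|s-\theta(t)|^{r_i}$. The functions $a,a_i,\theta$ are subanalytic and the exponents are rational. The function $U$ is analytic and nonvanishing on the closure of the range of $\varphi$. Either $\theta\equiv0$, or $s/\theta(t)\in[1/2,2]$ on the cylinder. See \cite{LR} and \cite[Theorem~2.4]{CM}.
\end{enumerate}

\noindent\textbf{Proof of Proposition~\ref{prop:mv}:}

\noindent\textbf{Step 1: reduction to two variables.} Let
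\[
M(t,s)=\int\mathbf 1\{\Psi>t,\ V\le s\}\,B,\qquad I(t)=\inf\{s:M(t,s)>0\}.
\]
Since $M(t,s)\le e^s$, the function $M$ is constructible by (S1). It is positive exactly when the set $\{\Psi>t,V\le s,B>0\}$ has nonempty interior. This is a definable condition, so $I$ is subanalytic. It is also finite, nonnegative and nondecreasing. Writing $e^{-V}=\int_V^\infty e^{-s}ds$ gives
\[
\bar F_Q(t)=e^{-I(t)}J(t),\qquad J(t)=\int_0^\infty e^{-s}g(t,s)\,ds,\qquad g(t,s)=M(t,I(t)+s).
\]
Apply (S2) to $M(-1,\cdot)$, to $I$ and to $g(\cdot,1)>0$. For large $t$ this gives
\begin{equation}\label{eq:polybounds}
g(t,s)\le(t+s)^C,\qquad J(t)\ge e^{-1}g(t,1)\ge t^{-C}.
\end{equation}

\noindent\textbf{Step 2: an expansion with factorial bounds.} Apply (S3) to the subanalytic functions that make up $g$. By (S2), each cylinder boundary is eventually either bounded above or larger than a positive power of $t$. So for some large $S$, and some $\eta>0$ with $1/\eta$ an integer, one cylinder contains the region $S\le s\le t^\eta/S$. On it we must have $\theta\equiv0$.

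Put $z_1=s^{-1/p}$ and $z_2=(st^{-\eta})^{1/p}$, where $p$ is a sufficiently divisible integer. The region becomes the square $0<z_1,z_2\le S^{-1/p}$. Each of the finitely many rational monomials in $(t,s)$ that occur is a monomial in $(z_1,z_2)$ with integer exponents. These exponents are nonnegative if the monomial is bounded. Hence $\varphi$, $U\circ\varphi$ and $\log|U\circ\varphi|$ are convergent power series in $(z_1,z_2)$. After increasing $S$, we have on this region
\[
g(t,s)=t^{A}\sum_{i,j\le p}(\log t)^i(\log s)^j\,\Phi_{ij}(z_1,z_2).
\]
Here $A\ge0$ is an integer, and each $\Phi_{ij}$ is holomorphic near the closed bidisc of radius $S^{-1/p}$.

Put $z=t^{-\eta/p}$, so that $z_2=s^{1/p}z$. Expand each $\Phi_{ij}$ in $z_2$, keeping the terms of degree below $N$. By Cauchy's estimates, the resulting error in $g$ is at most
\[
C^{N+1}\,t^A(\log t)^p\,z^N s^{N/p+C}.
\]
The same bound holds for $s>t^\eta/S$. Indeed, there $z_2>S^{-1/p}$, and $g\le Cs^C$ by \eqref{eq:polybounds}. We integrate this expansion against $e^{-s}$ over $[S,\infty)$.

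The integral over $[0,S]$ is constructible in $t$, since $e^{-s}$ is restricted analytic there. By (S2) it has a convergent expansion of the same shape, after enlarging $A$ and replacing $p$ by a multiple. Altogether, for all large $t$ and all $N\ge1$,
\begin{equation}\label{eq:gevrey}
\Big|t^{-A}J(t)-\sum_{l<N}z^l\,\Pi_l(\log t)\Big|\le C^{N+1}N!\,z^N(\log t)^p .
\end{equation}
Each $\Pi_l$ is a polynomial of degree at most $p$, with coefficients bounded by $C^{l+1}l!$.

By \eqref{eq:polybounds}, not all $\Pi_l$ vanish. We factor out a power of $z$ and change $A$ and $C$, so that \eqref{eq:gevrey} holds with $\Pi_0\ne0$. Now $A$ is a rational number, and $\Pi_0$ is eventually positive.

\noindent\textbf{Step 3: bounded $I$.} In this case $I(t)=I(\infty)+O(t^{-c})$, and so
\[
\bar F_Q(t)=e^{-I(\infty)}\,t^A\,\Pi_0(\log t)\,(1+O(t^{-c})).
\]
Since $\bar F_Q\to0$, we have $A<0$. The leading expression is eventually a log-exp survival function. Its log-quantile function differs from $h_Q$ by $O(e^{-cy})$. Thus $Q\in\T$, and Theorem~\ref{thm:rigid} applies.

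\noindent\textbf{Step 4: unbounded $I$.} Now $I(t)\sim bt^m$ with $b,m>0$. Given a large $L$, define
\[
w_0=m^{-1}\log(L/2),\qquad N=\lfloor e^{\eta w_0/(4p)}\rfloor,\qquad\Omega=\{\Re w>w_0/2,\ |\Im w|<\Re w\}.
\]
Note that $N\ge L^c$. With $z=e^{-\eta w/p}$, put
\[
\lambda_L(w)=I(e^w)-Aw-\log\Pi_0(w)-\log\Big(1+\sum_{1\le l<N}z^l\,\frac{\Pi_l(w)}{\Pi_0(w)}\Big),
\]
where $I(e^w)$ is continued by its Puiseux series.

On $\Omega$ we have $|z|\le N^{-2}$, so $CN|z|\le|z|^{1/3}$. The inner sum is therefore $O(|w|^p|z|^{1/3})$, which is uniformly small. Hence $\lambda_L$ is holomorphic on $\Omega$, and $\lambda_L(w)=be^{mw}(1+o(1))$ uniformly there as $L\to\infty$. By \eqref{eq:gevrey},
\[
|\Lambda_Q(e^w)-\lambda_L(w)|\le e^{-N}\qquad\text{for real }w\in\Omega .
\]

By Rouch\'e's theorem, the map $\log\lambda_L(w)=mw+\log b+o(1)$ has a holomorphic inverse $H_L$ on
\[
\Omega'=\{\Re\zeta>\tfrac23mw_0,\ |\Im\zeta|<\tfrac12\Re\zeta\}.
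\]
It satisfies $H_L(\zeta)=(\zeta-\log b)/m+o(1)$ and $H_L'=1/m+o(1)$. For real $\zeta\ge mw_0$, we have $\lambda_L'\ge2$ within distance one of $H_L(\zeta)$. It follows that
\begin{equation}\label{eq:happrox}
|h_Q(y)-H_L(\log y)|\le e^{-N}\le\exp(-L^c)\qquad\text{for }y\ge L/2 .
\end{equation}
Taking $L=y$ gives $h_Q(y+s)-h_Q(y)\le Cs/y+2\exp(-y^c)$ for all $s\ge0$. This proves (R1) for some $k$, and \eqref{eq:growth} with $\xi(Q)=0$.

Finally, let $D_L(x)=H_L(e^x)\exp(-e^x)$ for $x\ge\log_2(L/2)$. The exponential maps the disc of radius $1/4$ about any such $x$ into $\Omega'$. So $D_L$ is $8$-layered for large $L$, with a single layer of scale $\mu(x)=x/2$. By \eqref{eq:happrox}, there is an integer $k$ such that (R1) holds and
\[
|h_Q(y)-yD_L(\log_2y)|\le\exp(-L^{1/k})\qquad\text{for all }L\ge k\text{ and }y\ge L/2,
\]
with each $D_L$ being $8$-layered. Group these laws by $k$. For two laws in one group, apply \eqref{eq:use} to the difference of their approximants. The triangle inequality then gives (R2).\qed

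\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:mv}:} The proof of Theorem~\ref{thm:design} uses only the rigid classes, the existence of the index and \eqref{eq:growth}. Proposition~\ref{prop:mv} supplies these. The necessity part of Corollary~\ref{cor:range} is unchanged.\qed

\section{Proofs of Technical Lemmas}\label{app:tech}
\noindent\textbf{Proof of Lemma~\ref{lem:dense}:} Let $\theta=2^{1/k}$. The numbers $1,\theta,\dots,\theta^{k-1}$ are linearly independent over $\mathbb Q$. For each $i\ge0$, the pigeonhole principle gives $x_i\in\mathbb Z[\theta]$, with coefficients at most $2^i$ in modulus, such that $0<x_i\le C2^{-i(k-1)}$. The norm of $x_i$ is a nonzero integer, and its other conjugates are $O(2^i)$. Hence also $x_i\ge c2^{-i(k-1)}$.

The ratios $x_i/x_{i+1}$ are thus bounded. A greedy expansion writes any $x\in[0,1)$ as
\[
x=\sum_{i\le m}d_ix_i+O(2^{-m(k-1)}),
\]
with bounded integers $d_i\ge0$. The coefficients of this sum in the basis $(\theta^l)$ are at most $C_12^m$ in modulus, for a fixed integer $C_1$.

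Given a large $\lambda$, let $m$ be the largest integer with $a_m:=C_12^m\sum_{l<k}\theta^l\le\lambda$. Apply the expansion to the fractional part of $\lambda-a_m$. Then add back the integer part and $a_m$. The result has nonnegative coefficients, and it lies within $O(2^{-m(k-1)})=O(\lambda^{1-k})$ of $\lambda$.\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:normal}:} Write $f=\sum_{\alpha\in\mathbb N^p}c_\alpha\fm\fn^\alpha$. The series converges absolutely for large arguments. If $\alpha\le\alpha'$ coordinatewise and $\alpha\ne\alpha'$, then $\fn^{\alpha'}\prec\fn^\alpha$.

Dickson's lemma states that every subset of $\mathbb N^p$ has finitely many minimal elements. Hence each monomial arises from finitely many $\alpha$, and every nonempty set of these monomials has a largest element. Collect equal monomials. Since $f\ne0$, there is a largest monomial $\fd$ whose total coefficient $c$ is nonzero.

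The set $\{\alpha:\fm\fn^\alpha\prec\fd\}$ has finitely many minimal elements $\alpha^1,\dots,\alpha^r$. Assign each of its members to a minimal element below it. This gives
\[
f=c\,\fd+\sum_{i\le r}\fm\fn^{\alpha^i}\Phi_i(\fn),
\]
with each $\Phi_i$ convergent. Adjoin the small monomials $\fm\fn^{\alpha^i}/\fd$ to the tuple $\fn$, and factor out $c\,\fd$.\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:tower}:} The set $K_m$ is a ring, because the ratio of two distinct monomials is small in one of the two orders. By Lemma~\ref{lem:normal}, it is a field, and its elements have eventually constant sign. Each bounded element is a convergent series in small monomials. Hence $K_m$ is closed under restricted analytic functions.

We argue by induction on a term for the germ, starting from the tower $(\log y)$, whose field contains $y$. Enlarging a tower enlarges its field. So it suffices to accommodate $\log f$ and $e^f$ for a given $f\in K_m$.

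\noindent\textbf{Logarithm.} For $f>0$, the normal form gives $\log f=\log c+\sum a_i\phi_i+\log(1+\Phi(\fn))$. Every term lies in $K_m$, except possibly $a_1\phi_1$. That term lies in the field once we prepend $\log\phi_1$.

\noindent\textbf{Exponential.} The germs $\phi_2,\dots,\phi_m$ lie in $K_m$, and the exponentials of their real multiples are monomials. Subtracting such multiples in decreasing order, we may assume that $f$ is not of the same order as any of them.

If $f$ is bounded, then $e^f\in K_m$. Otherwise, $|f|\ge e^{c\phi_1}\succ\phi_1$ by the normal form. Let $j$ be the largest index with $\phi_j\prec|f|$. If $j=m$, append $|f|$ to the tower.

If $j<m$, write $f=c\,\fd\,(1+\Phi(\fn))$. Then $1\prec\fd\prec\phi_{j+1}$, and $\log\phi_{j+1}=O(\phi_j)$ because $\phi_{j+1}\in K_j$. This forces $\fd\in\fM_j$. Replace each $\fn_i\notin\fM_j$ by zero, obtaining $f^*\in K_j$. Then
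\[
f-f^*=O(\fd\,e^{-a\phi_{j+1}})\to0\qquad\text{for some }a>0 .
\]
Insert $|f^*|$ between $\phi_j$ and $\phi_{j+1}$. The result is a tower, and its field contains $e^f=e^{f^*}e^{f-f^*}$.\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:discs}:} We choose the $\varepsilon_j$ inductively so that, for large $x$, the discs decrease with $j$, the function $\phi_j$ is holomorphic on $\Delta_j(x)$, and
\begin{equation}\label{eq:half}
|\phi_j(z)/\phi_j(x)-1|\le1/2\qquad\text{on }\Delta_j(x).
\end{equation}

Suppose this holds up to index $j$. Then the assertion of the lemma holds for $\fM_j$. Indeed, let $\fn=\exp(\sum_{i\le l}a_i\phi_i)$ with $l\le j$ and $a_l<0$. On $\Delta_j(x)$,
\[
\log|\fn(z)|\le\tfrac12a_l\phi_l(x)+\tfrac32\sum_{i<l}|a_i|\phi_i(x)\to-\infty .
\]

For $j=1$, take $\varepsilon_1=1/2$. For the inductive step, write $\phi_{j+1}=c\,\fd\,(1+\Phi(\fn))$ in $K_j$, where $\log\fd=\sum_{i\le l}a_i\phi_i$ and $a_l>0$.

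The ratio $\phi_{j+1}/\phi_j$ is eventually increasing, so $\phi_{j+1}'/\phi_{j+1}\ge\phi_j'/\phi_j$. Thus $\Delta_{j+1}(x)\subset\Delta_j(x)$ whenever $\varepsilon_{j+1}\le\varepsilon_j$. On this disc, $\phi_{j+1}$ is holomorphic and $\Phi(\fn)\to0$ uniformly.

By (F4), $\phi_{j+1}'/\phi_{j+1}\sim a_l\phi_l'$, and $\phi_i'=O(\phi_l')$ for $i\le l$. Schwarz's lemma on $\Delta_i(x)$, with \eqref{eq:half}, now gives
\[
|\phi_i(z)-\phi_i(x)|\le\frac{|z-x|\,\phi_i'(x)}{2\varepsilon_i}\le C\varepsilon_{j+1}\qquad\text{for }z\in\Delta_{j+1}(x)\text{ and }i\le l .
\]
Hence $\fd(z)/\fd(x)=1+O(\varepsilon_{j+1})$. A small enough $\varepsilon_{j+1}$ gives \eqref{eq:half} for $j+1$.\qed

\end{document}
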